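\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\title{The Gorin--Shkolnikov identity for non-colliding Brownian excursions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pa}{\partial}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

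\maketitle

\begin{abstract}
The Gorin--Shkolnikov identity says that the area of a normalized Brownian
excursion differs from half the integral of its squared local time by a
centered Gaussian variable of variance $1/12$. We prove that for $n$
non-colliding Brownian excursions on the common time interval $[0,1]$, with
areas and local times summed over the paths, the difference is exactly
Gaussian for every $n$, with mean zero and variance $n/12$. We also show that
the two terms have the same law. For $n$ non-colliding reflected Brownian
bridges on $[0,1]$, given that the total local time at the origin is $\alpha$,
the difference is Gaussian with mean $-\alpha/4$ and variance $n/12$.
\end{abstract}

\section{Introduction}

Let $r=\{(r^1_t,\dots,r^n_t)\}_{0\le t\le 1}$ be a system of $n$ non-colliding
Brownian excursions, or of $n$ non-colliding reflected Brownian bridges. We
recall the definition and refer to \cite{kt,tw,nr} for background. Take $n$
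independent bridges of duration $1$ of Brownian motion killed (respectively,
reflected) at the origin, the $j$th going from $j\delta$ to $j\delta$, and
condition them never to meet. As $\delta\downarrow0$, their finite-dimensional
distributions converge to those of a continuous process $r$ with $r_0=r_1=0$.
We write $\pr^-$ for its law in the killed case and $\pr^+$ in the reflected
case.

On each interval $[\ve,1-\ve]$, both laws are absolutely continuous with
respect to that of independent reflected Brownian motions. Hence the system has
a total local time $l=\{l_x\}_{x>0}$, continuous in $x$, such that
\begin{align*}
 \sum_{j=1}^n\int_0^1f(r^j_t)\,dt=\int_0^\infty f(x)\,l_x\,dx
\end{align*}
for all measurable $f\ge0$. We let $l_0$ be the $L^2$-limit of $l_x$ as
$x\downarrow0$ (see Lemma~\ref{l:transfer}), and put
\begin{align*}
 A:=\sum_{j=1}^n\int_0^1r^j_t\,dt=\int_0^\infty x\,l_x\,dx,\qquad
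 S:=\frac12\int_0^\infty(l_x)^2\,dx,\qquad X:=A-S.
\end{align*}

For a single excursion, Gorin and Shkolnikov \cite{gs} discovered that $X$ is
centered Gaussian with variance $1/12$, by comparing two formulas for the mean
trace of the stochastic Airy semigroup. Hariya \cite{har} derived this from
Jeulin's identity \cite{jeu}. Gaudreau Lamarre and Shkolnikov
\cite[Theorem~1.11]{gls} then showed that for a single reflected bridge, $X$ is
conditionally Gaussian given $l_0$, with mean $-l_0/4$ and variance $1/12$.
Clancy \cite{cla} interpreted these results through random forests and found
analogues for branching processes with immigration and related stochastic
differential equations. Tang \cite{tan} obtained weighted versions with a
general test function, extending the power weights of \cite{har}. In each of
these works the functional involves one path or one forest. We show that the
identities of \cite{gs,gls} are the case $n=1$ of the following theorem.

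\begin{thm}\label{t:main}
Let $n$ be any positive integer.
\begin{enumerate}
\item[\rm(1)] Under $\pr^-$, the law of $X$ is Gaussian with mean $0$ and
variance $n/12$.
\item[\rm(2)] Under $\pr^+$, the random variable $X+l_0/4$ is independent of
$l_0$, and its law is Gaussian with mean $0$ and variance $n/12$.
\end{enumerate}
\end{thm}

Note that $S$ contains the intersection local times of all pairs of paths. For
$n$ \emph{independent} excursions, $X$ is the sum of $n$ independent Gaussian
variables minus these nonnegative cross terms, and for $n\ge2$ it is not even
centered. Part (1) says that forbidding collisions compensates for the cross
terms exactly in law. In Proposition~\ref{p:same} we also prove that $A$ and
$S$ have the same law under $\pr^-$; for $n=1$ this is
\cite[Theorem~2.1]{csy}. To our knowledge, all three statements are new for
$n\ge2$.

We know of no analogue of Jeulin's identity for $n\ge2$, and our proof is by
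moments rather than pathwise. The Karlin--McGregor formula \cite{km} expresses
the moments through $n$ independent squared Bessel processes of dimension zero.
We solve the associated Feynman--Kac equation by a Wronskian of $2n$ Airy
functions, and the Gaussian law then comes from the translation invariance of
the Vandermonde determinant.

Several ingredients are borrowed. The Wronskian is essentially Kontsevich's
matrix Airy function \cite{kon}, whose differential equations are found in
\cite{kon,iz}. The variables in which we solve the equation are Jacobi's
elliptic coordinates, used as in Sklyanin's separation of variables \cite{skl}.
The form of the solution is suggested by the formula of Fyodorov and Strahov
\cite{fs} for ratios of characteristic polynomials, together with the
description of the spectral measure at the edge by Gorin and Sodin \cite{gso}.
The proof does not use these last two results, nor the known case $n=1$.

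\section{Proof of Theorem~\ref{t:main}}

We prove the theorem after a series of lemmas, and then apply the same lemmas
to the laws of $A$ and $S$.

Write $\Delta(y_1,\dots,y_N)=\prod_{i<j}(y_j-y_i)$, and
$|\rho|=\rho_1+\dots+\rho_n$ for $\rho\in\R_+^n=[0,\infty)^n$. Throughout,
$m=\sqrt z$ is the principal square root, taken coordinatewise if $z$ is a
vector. Let $\Omega=\{z\in\C;\,\re\sqrt z>1/2\}$, and let
$\Gamma\subset\Omega$ be the parabola $z=(1+\ii t)^2$, $t\in\R$, oriented by
increasing $t$. For a function $f$ of $N$ complex variables, set
\begin{align*}
 \I[f]:=\int_{\Gamma^N}f(z)\prod_{i=1}^N\frac{e^{z_i/2}\,dz_i}{2\pi\ii}.
\end{align*}
All our integrands are holomorphic and have polynomial growth on $\Gamma^N$,
while $|e^{z/2}|=e^{(1-t^2)/2}$ on $\Gamma$. Integration by parts and Cauchy's
theorem give
\begin{align}
 &\I[\pa_{z_i}f]=-\tfrac12\I[f],\label{e:parts}\\
 &\I[f]=0\quad\text{if, in some variable $z_i$, $f$ is entire and
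 $O\bigl(e^{C|z_i|^{1/2}}\bigr)$}.\label{e:kill}
\end{align}
Let $\calE$ be the class of functions $e^{-m\cdot\rho}P(\rho,z)$, where $P$ is
a polynomial in $\rho$ whose coefficients are holomorphic and of polynomial
growth on $\Omega^n$. If $u\in\calE$, then $\I[u]$ is a smooth function of
$\rho\in\R_+^n$ and is $O(e^{-|\rho|/2})$. For a smooth function $J$ on
$\R_+^n$, we abbreviate
$\pa_*J:=\pa_{\rho_1}\cdots\pa_{\rho_n}J(0)$.

Under $\Q_\rho$, let $\xi=(\xi^1,\dots,\xi^n)$ solve
\begin{align*}
 d\xi^i_x=\sqrt{2\xi^i_x}\,dB^i_x,\qquad\xi_0=\rho\in\R_+^n,
\end{align*}
with independent Brownian motions $B^i$. The $2\xi^i$ are squared Bessel
processes of dimension zero, and they are absorbed at $0$ in finite time. Under
$\Q_\rho$ we set $l_x:=2|\xi_x|$, so that $A$, $S$ and $l_0=2|\rho|$ are
defined as functionals of $l$. For a functional $F$ of $l$ and
$z\in(1,\infty)^n$, put
\begin{align*}
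 u_F(\rho,z):=\Q_\rho\Bigl[F\exp\Bigl(-\int_0^\infty z\cdot\xi_x\,dx\Bigr)\Bigr].
\end{align*}
When $u_F$ extends holomorphically to $z\in\Omega^n$, we write
\begin{align*}
 J_F(\rho):=\I\bigl[\Delta(z)^2u_F(\rho,z)\bigr].
\end{align*}

\begin{lem}\label{l:transfer}
Under $\pr^\pm$, the limit $l_0$ exists in every $L^p$, $p<\infty$. Let $F$ be
a polynomial in $A,S,l_0$. Then $u_F\in\calE$, the function $J_F$ vanishes on
the boundary of $\R_+^n$, $F$ is $\pr^\pm$-integrable, and
\begin{align}\label{e:transfer}
 \ex^+[F]=c_+\int_{\R_+^n}J_F(\rho)\,d\rho,\qquad \ex^-[F]=c_-\,\pa_*J_F,
\end{align}
where the constants $c_\pm>0$ depend only on $n$.
\end{lem}

\begin{proof}
We first prove \eqref{e:transfer} for $F=\exp(-\frac12\int V(x)l_x\,dx)$, where
$V\ge0$ is continuous with compact support in $(0,\infty)$ and
$\|V\|_{L^1}\le1/8$. Let $\psi$ be the decaying solution of $\psi''=(z+V)\psi$
with $\psi(0)=1$, and let $M_V(z)=-\psi'(0)$. The Laplace functional of squared
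Bessel processes \cite[Chapter~XI, Theorem~(1.7)]{ry} gives
\begin{align}\label{e:besq}
 u_F(\rho,z)=\exp\Bigl(-\sum_i\rho_iM_V(z_i)\Bigr).
\end{align}
With $G^0_z(x,y)=(e^{-m|x-y|}-e^{-m(x+y)})/(2m)$, we have
$\psi(x)=e^{-mx}-\int G_z^0(x,y)V(y)\psi(y)\,dy$. Iteration yields
\begin{align}\label{e:born}
 M_V(z)=m-\sum_{k\ge1}(-1)^{k}\int_{\R_+^k}e^{-m(x_1+x_k)}
 \prod_{j=1}^{k-1}G^0_z(x_j,x_{j+1})\prod_{j=1}^kV(x_j)\,dx_j.
\end{align}
For $z\in\Omega$, the kernel in the $k$th term is bounded in modulus by
$2^{k-1}e^{-\max_jx_j}$. Thus the series is holomorphic on $\Omega$, with
$|M_V-m|\le1/6$ and $\re M_V\ge1/3$. These bounds also hold for complex $V$ of
$L^1$-norm at most $1/8$.

Let $p^V$ and $G^V_z$ be the kernels of $e^{-H/2}$ and $(z+H)^{-1}$, where
$H=-d^2/dx^2+V$ on $\R_+$, with the Neumann condition in the case $+$ and the
Dirichlet condition in the case $-$. Since $\Gamma$ encircles $(-\infty,0]$, we
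have $p^V(x,y)=\I[G_z^V(x,y)]$. If $x\le y$ lie to the left of the support of
$V$, then $\psi(y)=\cosh(my)-M_Vm^{-1}\sinh(my)$, and $G^V_z(x,y)$ equals
$\cosh(mx)\psi(y)/M_V$ in the case $+$ and $m^{-1}\sinh(mx)\psi(y)$ in the case
$-$. Discarding entire functions of $z$ by \eqref{e:kill}, we get, respectively,
\begin{align*}
 p^V(x,y)=\I\Bigl[\frac{\cosh(mx)\cosh(my)}{M_V}\Bigr],\qquad
 p^V(x,y)=\I\Bigl[-M_V\frac{\sinh(mx)\sinh(my)}{m^2}\Bigr].
\end{align*}
By Andr\'eief's identity, $n!\det[p^V(i\delta,j\delta)]_{i,j=1}^n$ is therefore
equal, for small $\delta$, to
\begin{align*}
 \I\Bigl[\det\bigl[\cosh(j\delta m_i)\bigr]^2\prod_i\frac1{M_V(z_i)}\Bigr]
 \quad\text{or}\quad
 \I\Bigl[\det\Bigl[\frac{\sinh(j\delta m_i)}{m_i}\Bigr]^2
 \prod_i(-M_V(z_i))\Bigr].
\end{align*}
Divided by $\delta^{n(n-1)}$ and $\delta^{n^2}$ respectively, the two inner
determinants converge as $\delta\downarrow0$ to nonzero constant multiples of
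$\Delta(z)$. By Taylor's formula in $\delta$, these quotients have polynomial
growth on $\Gamma^n$, uniformly in $\delta\le1$.

By the Karlin--McGregor and Feynman--Kac formulas, the expectation of $F$ for
the conditioned bridges with spacing $\delta$ is
$\det[p^V(i\delta,j\delta)]/\det[p^0(i\delta,j\delta)]$. It tends to
$\ex^\pm[F]$, because convergence of finite-dimensional distributions implies
convergence of all moments of the bounded variable $\sum_j\int V(r^j_t)\,dt$.
Consequently
\begin{align*}
 \ex^+[F]=c_+\I\Bigl[\Delta(z)^2\prod_i\frac1{M_V(z_i)}\Bigr],\qquad
 \ex^-[F]=c_-\I\Bigl[\Delta(z)^2\prod_i(-M_V(z_i))\Bigr],
\end{align*}
where $1/c_\pm$ is the value of the integral at $V=0$. This value is nonzero:
collapsing $\Gamma$ onto the negative axis gives
\begin{align*}
 \frac1{c_\pm}=\frac1{\pi^n}\int_{\R_+^n}\Delta(\la)^2
 \prod_i\la_i^{\mp1/2}e^{-\la_i/2}\,d\la>0.
\end{align*}
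In view of \eqref{e:besq}, we have proved \eqref{e:transfer} for this $F$.

Next take $V=t_1V_1+\dots+t_kV_k$ with small $t_j\ge0$. The right-hand sides of
\eqref{e:transfer} and \eqref{e:besq} are holomorphic near $t=0\in\C^k$. Hence
the variables $\int V_jl\,dx$ have all moments, under $\pr^\pm$ and under the
finite measure defining $u_F$, and we may apply $\pa_{t_1}\cdots\pa_{t_k}$ at
$t=0$. This proves \eqref{e:transfer} for $F=\prod_j\int V_jl\,dx$, and
\eqref{e:born} shows that
\begin{align*}
 u_F(\rho,z)=e^{-m\cdot\rho}\int_{\R_+^k}P_{x_1,\dots,x_k}(\rho,z)
 \prod_jV_j(x_j)\,dx_j.
\end{align*}
Here $P_{x_1,\dots,x_k}$ is a polynomial in $\rho$ of degree at most $k$. Its
coefficients are continuous in $(x_1,\dots,x_k)\in\R_+^k$, holomorphic in
$z\in\Omega^n$, and bounded in modulus by
\begin{align}\label{e:bound}
 C_k\exp\bigl(-\max_jx_j\bigr).
\end{align}

Let $V_j$ tend to the Dirac mass at $x_j>0$. The bound \eqref{e:bound} with
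$2k$ in place of $k$ provides uniform integrability, so \eqref{e:transfer}
holds for $F=l_{x_1}\cdots l_{x_k}$, with
$u_F=e^{-m\cdot\rho}P_{x_1,\dots,x_k}$. In particular, $\ex^\pm[l_xl_y]$
extends continuously to $\R_+^2$ and $l_x$ is bounded in every $L^p$. Thus
$l_0$ exists as claimed, and $x_j=0$ may be allowed. A monomial in $A,S,l_0$ is
an integral of such products against a polynomial weight, so Fubini's theorem
and \eqref{e:bound} give $u_F\in\calE$, integrability, and \eqref{e:transfer}.

Finally, if $\rho_i=0$, then $\xi^i\equiv0$ and $u_F$ does not depend on $z_i$.
Hence $J_F(\rho)=0$ by \eqref{e:kill}.
\end{proof}

The next lemma lets us pass from the first formula in \eqref{e:transfer} to the
second.

\begin{lem}\label{l:corner}
Let $J$ be smooth on $\R_+^n$, zero on the boundary, and $O(e^{-|\rho|/2})$. If
$\int_{\R_+^n}|\rho|^jJ(\rho)\,d\rho=0$ for all integers $j\ge0$, then
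$\pa_*J=0$.
\end{lem}

\begin{proof}
The function $\int e^{-\la|\rho|}J(\rho)\,d\rho$ is holomorphic for
$\re\la>-1/2$ and all its derivatives vanish at $0$, so it is identically zero.
Multiply it by $\la^{2n}$ and let $\la\to+\infty$. Since
$J(\rho)=\rho_1\cdots\rho_n(\pa_*J+o(1))$ as $\rho\to0$, the limit is $\pa_*J$.
\end{proof}

We shall obtain the functions $u_F$ as Taylor coefficients in an auxiliary
parameter $h\ge0$. We write $[h^k]f=\pa_h^kf|_{h=0}/k!$; no convergence of
Taylor series is needed. Let $D=\{z\in\R^n;\,1<z_1<\dots<z_n\}$. Call a
function $U$ \emph{admissible} if
\begin{align}\label{e:adm}
 U(h,\rho,z)=\exp\Bigl(-\sum_i\rho_i\,\mu_i(h,h\rho,z)\Bigr)R(h,h\rho,z),
\end{align}
where $\mu_i$ and $R$ are $C^\infty$ on a neighborhood of $\{(0,0)\}\times D$
in $[0,\infty)\times\R^n\times D$, and $\mu_i(0,0,z)=m_i$. In that case
$[h^k]U$ is $e^{-m\cdot\rho}$ times a polynomial in $\rho$ with coefficients
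smooth in $z$.

\begin{lem}\label{l:fk}
Let $p,q\in\R$. Suppose that $U$ is admissible, that $U(h,0,z)=1$, and that
\begin{align}\label{e:pde}
 \sum_i\rho_i(\pa_{\rho_i}^2-z_i)U=h\Bigl(p\sum_i\pa_{z_i}+q|\rho|^2\Bigr)U
\end{align}
near $h=0$, for $\rho\in(0,\infty)^n$ and $z\in D$. Then, for every $k\ge0$, we
have $[h^k]U=u_F$ on $\R_+^n\times D$, where $F=(pA-qS)^k/(2^kk!)$.
\end{lem}

\begin{proof}
Fix $z\in D$ and set
\begin{align*}
 \Phi(x,y,\rho)=[h^k]\bigl\{e^{hy}\,U(h,\rho,z-phx(1,\dots,1))\bigr\}.
\end{align*}
This is $e^{-m\cdot\rho}$ times a polynomial in $(x,y,\rho)$, and
$\Phi(x,y,0)=y^k/k!$. Equation \eqref{e:pde} at the shifted point gives
\begin{align*}
 \Bigl(\pa_x+(px|\rho|-q|\rho|^2)\pa_y+\sum_i\rho_i(\pa_{\rho_i}^2-z_i)\Bigr)\Phi=0.
\end{align*}
Let $\eta_x=\int_0^x(py|\xi_y|-q|\xi_y|^2)\,dy$, so that
$\eta_\infty=(pA-qS)/2$. By It\^o's formula,
\begin{align*}
 N_x:=\Phi(x,\eta_x,\xi_x)\exp\Bigl(-\int_0^xz\cdot\xi_y\,dy\Bigr)
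\end{align*}
is a local martingale under $\Q_\rho$. It starts from $[h^k]U(h,\rho,z)$ and,
as $\xi$ is absorbed at $0$, it converges to $FZ_\infty$, where
$Z_\infty=\exp(-\int_0^\infty z\cdot\xi_y\,dy)$.

It suffices to show that $\Q_\rho[\langle N\rangle_\infty]<\infty$. By the
Markov property and \eqref{e:besq} with $V=0$, the conditional expectation of
$Z_\infty$ given $\{\xi_y\}_{y\le x}$ is
$Z_x=\exp(-m\cdot\xi_x-\int_0^xz\cdot\xi_y\,dy)\le1$. For some constant $C$,
\begin{align*}
 d\langle N\rangle_x\le C\,l_x(1+x+l_x+|\eta_x|)^C Z_x\,dx.
\end{align*}
On taking expectations we may replace $Z_x$ by $Z_\infty$, and then $|\eta_x|$
by $|p|A+|q|S$. By the Cauchy--Schwarz inequality, Lemma~\ref{l:transfer} and
\eqref{e:bound}, the resulting expectation is at most a polynomial in $x$ times
$e^{-x/2}$, which is integrable.
\end{proof}

To solve \eqref{e:pde}, we introduce
\begin{align*}
 a(y)=\sqrt\pi\,h^{-1/6}\Bi(h^{-2/3}y),\qquad
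 b(y)=\sqrt\pi\,h^{-1/6}\Ai(h^{-2/3}y).
\end{align*}
Both solve $h^2\varphi''=y\varphi$, and $h(ba'-b'a)=1$. The classical
asymptotic expansions of $\Ai$ and $\Bi$ hold in a sector around the positive
axis \cite[Chapter~11]{olv}, so they may be differentiated termwise. Thus, for
$y>0$ and $\zeta(y)=\frac23y^{3/2}$,
\begin{align}\label{e:wkb}
 a(y)=y^{-1/4}e^{\zeta(y)/h}R_+(hy^{-3/2}),\qquad
 b(y)=y^{-1/4}e^{-\zeta(y)/h}R_-(hy^{-3/2}),
\end{align}
where $R_\pm$ are positive $C^\infty$ functions on $[0,\infty)$.

For $z\in D$ and $v\in\R^n$ near $0$, define the elliptic coordinates
$w=w(v,z)$, with $w(0,z)=z$, by
\begin{align}\label{e:chi}
 \chi(\la):=1-\sum_i\frac{v_i}{\la-z_i}=\prod_j\frac{\la-w_j}{\la-z_j}.
\end{align}
Comparing residues at $z_i$ and at infinity, we find
\begin{align}\label{e:vw}
 v_i=(w_i-z_i)\prod_{j\ne i}\frac{z_i-w_j}{z_i-z_j},\qquad
 \sum_iv_i=\sum_i(w_i-z_i).
\end{align}
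So $v\mapsto w$ is a local diffeomorphism, and $(w_i-z_i)/v_i$ extends to a
smooth function equal to $1$ at $v=0$. Let $\calW$ be the class of functions
\begin{align*}
 f(h,w,z)=\exp\Bigl(-\frac1h\sum_i(\zeta(w_i)-\zeta(z_i))\Bigr)R(h,w,z),
 \qquad R\in C^\infty([0,\infty)\times D\times D).
\end{align*}
Since $\zeta'(z_i)=m_i$, each $f\in\calW$ becomes admissible under either of
the substitutions $w=w(h\rho,z)$ and $w=z+h\rho$.

\begin{lem}\label{l:coord}
{\rm(1)} Let $v=h\rho\in(0,\infty)^n$ be small, and put
$\kappa_j=1/\chi'(w_j)$. For fixed $h$ and $z$,
\begin{align}\label{e:sep}
 \sum_i\rho_i(\pa_{\rho_i}^2-z_i)-h|\rho|^2
 =\frac1h\sum_j\kappa_j(h^2\pa_{w_j}^2-w_j).
\end{align}
Moreover, for each $i$ and each $j$ respectively,
\begin{align}\label{e:res}
 \sum_{k}\frac{\kappa_k}{w_k-z_i}=1,\qquad
 \sum_{k\ne j}\frac{\kappa_j+\kappa_k}{w_j-w_k}-\sum_k\frac{\kappa_j}{w_j-z_k}=-1.
\end{align}
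{\rm(2)} For $f\in\calW$, $z\in D$ and integers $j,k\ge0$,
\begin{align*}
 \int_{\R_+^n}|\rho|^j\,[h^k]
 \Bigl\{\frac{\Delta(z)}{\Delta(w)}f(h,w,z)\Big|_{w=w(h\rho,z)}\Bigr\}\,d\rho
 =\int_{\R_+^n}|s|^j\,[h^k]f(h,z+hs,z)\,ds.
\end{align*}
\end{lem}

\begin{proof}
(1) We have $1/\chi(\la)=1+\sum_j\kappa_j/(\la-w_j)$. Setting $\la=z_i$ gives
the first identity in \eqref{e:res}. Comparing the constant term of the Laurent
expansion at $w_j$ with that of $\prod_k(\la-z_k)/(\la-w_k)$ gives the second.
The coefficient of $\la^{-2}$ at infinity gives
\begin{align*}
 \sum_j\kappa_jw_j=v\cdot z+|v|^2.
\end{align*}
Differentiating $\chi(w_j)=0$, we get $\pa_{v_i}w_j=\kappa_j/(w_j-z_i)$. The
sum $\sum_iv_i/\{(w_j-z_i)(w_k-z_i)\}$ equals $\chi'(w_j)$ if $j=k$, and equals
$(\chi(w_j)-\chi(w_k))/(w_j-w_k)=0$ otherwise. Hence
\begin{align*}
 \sum_iv_i\,\pa_{v_i}w_j\,\pa_{v_i}w_k=\kappa_j\delta_{jk}.
\end{align*}
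By \eqref{e:chi}, $\prod_k(\la-w_k)$ is affine in $v$. Differentiating it twice
in $v_i$ and setting $\la=w_j$, we obtain
\begin{align*}
 \pa_{v_i}^2w_j=2\sum_{k\ne j}\frac{\pa_{v_i}w_j\,\pa_{v_i}w_k}{w_j-w_k},
\end{align*}
so that $\sum_iv_i\pa_{v_i}^2w_j=0$. Therefore
$\sum_iv_i\pa_{v_i}^2=\sum_j\kappa_j\pa_{w_j}^2$, and \eqref{e:sep} follows.

(2) The map from $w$ to the non-leading coefficients of $\prod_k(\la-w_k)$ has
Jacobian $\pm\Delta(w)$, and these coefficients are affine in $v$. Thus
$\Delta(w)\det(\pa w/\pa v)$ does not depend on $v$, and its value at $v=0$ is
$\Delta(z)$. Take a smooth function $\theta$, equal to $1$ near $z$ and with
small support, and consider
\begin{align*}
 h^{-n-j}\int_{z+\R_+^n}|w-z|^j\,\theta(w)f(h,w,z)\,dw.
\end{align*}
Substitute either $w=w(h\rho,z)$ or $w=z+hs$. By \eqref{e:vw}, this produces
the two integrals in the statement, without $[h^k]$ and with the extra factor
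$\theta(w)$. Apart from the factor $|\rho|^j$ or $|s|^j$, each integrand has
the form \eqref{e:adm}, with $\mu_i\ge1/2$ on the support of $\theta$. Its
$h$-derivatives are thus bounded by a polynomial times $e^{-|\rho|/2}$ or
$e^{-|s|/2}$, uniformly for small $h\ge0$. We may therefore take $[h^k]$ under
both integral signs, and $\theta$ does not affect the Taylor coefficients.
\end{proof}

The following equations are known \cite{kon,iz}. We include the argument
because we need them for arbitrary solutions of the Airy equation.

\begin{lem}\label{l:kon}
Let $\varphi_1,\dots,\varphi_N$ solve $h^2\varphi''=y\varphi$, and for distinct
real $y_1,\dots,y_N$ set
\begin{align*}
 K(y)=\frac1{\Delta(y)}\,\Delta(h\pa_{y_1},\dots,h\pa_{y_N})\prod_k\varphi_k(y_k).
\end{align*}
Then, for each $j$,
\begin{align}\label{e:kon}
 h^2\Bigl(\pa_{y_j}^2+\sum_{k\ne j}\frac{\pa_{y_j}-\pa_{y_k}}{y_j-y_k}\Bigr)K=y_jK.
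\end{align}
\end{lem}

\begin{proof}
By scaling we may take $h=1$. Suppose first that every $\varphi_k$ is
$\Ai(y)=(2\pi)^{-1}\int_{\R+\ii}e^{\ii(t^3/3+yt)}\,dt$. Let $\mathcal H$ be the
space of $N\times N$ Hermitian matrices, and define
\begin{align*}
 \mathcal K(Y)=\int_{\mathcal H+\ii\,\mathrm{Id}}
 \exp\bigl(\ii\tr(T^3/3+YT)\bigr)\,dT,\qquad Y\in\mathcal H.
\end{align*}
The integrand has Gaussian decay. By the Harish-Chandra--Itzykson--Zuber
formula, the average of $e^{\ii\tr YT}$ over the unitary conjugates of $T$ is a
constant multiple of $\det[e^{\ii y_jt_k}]/(\Delta(y)\Delta(t))$, where $y$ and
$t$ are the eigenvalues of $Y$ and $T$. Together with Weyl's integration
formula, this shows that $\mathcal K(Y)$ is a nonzero constant multiple of
$K(y)$. Integration by parts in $T_{jj}$ gives
$\sum_k\pa_{Y_{jk}}\pa_{Y_{kj}}\mathcal K=Y_{jj}\mathcal K$. At a diagonal
matrix, the perturbation $Y_{jk}=\overline{Y_{kj}}=\ve$ with $k\neq j$ moves
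$y_j$ and $y_k$ by $\pm|\ve|^2/(y_j-y_k)+O(|\ve|^4)$. Hence the last equation
is \eqref{e:kon}.

In general, the difference of the two sides of \eqref{e:kon} is a linear
combination of the products $\prod_k\varphi_k^{(e_k)}(y_k)$, $e\in\{0,1\}^N$,
with rational coefficients that do not depend on the choice of solutions. Since
$\Ai$ has infinitely many zeros, all simple, $\Ai$ and $\Ai'$ are linearly
independent over the rational functions. Applying this to one variable at a
time in the case already treated, we see that all the coefficients vanish.
\end{proof}

We now define the Wronskian mentioned in the introduction:
\begin{align*}
 \Psi(h,w,z):=\Delta(h\pa_{w_1},h\pa_{z_1},\dots,h\pa_{w_n},h\pa_{z_n})
 \prod_ib(w_i)a(z_i).
\end{align*}
By \eqref{e:wkb}, it belongs to $\calW$.

\begin{lem}\label{l:sol}
Let $U=\Psi(h,w,z)/(\Delta(w)\Delta(z))$ with $w=w(h\rho,z)$. Then, for every
$k\ge0$, we have $[h^k]U=u_F$ on $\R_+^n\times D$, where $F=X^k/(2^kk!)$.
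\end{lem}

\begin{proof}
The function $U$ is admissible. We check the other hypotheses of
Lemma~\ref{l:fk} with $p=q=1$.

If $h^2\varphi''=y\varphi$, then $h\pa_y$ maps each member of the list
\begin{align*}
 \varphi,\quad h\varphi',\quad y\varphi,\quad yh\varphi',\quad y^2\varphi,\quad\dots
\end{align*}
to the next member plus a constant multiple of an earlier one. By row
operations, $\Psi$ is thus the determinant whose columns are the first $2n$
members of this list for $(\varphi,y)=(b,w_1),(a,z_1),\dots,(b,w_n),(a,z_n)$.
At $w=z$, this matrix is the product of $[z_j^{i-1}]_{i,j}\otimes\mathrm{Id}_2$
and a block diagonal matrix whose blocks have determinant $h(ba'-b'a)=1$. Hence
$\Psi(h,z,z)=\Delta(z)^2$, that is, $U=1$ at $\rho=0$.

Regard $U$ as a function of $(w,z)$. Lemma~\ref{l:kon} with $N=2n$ applies to
$U/\Pi$, where $\Pi=\prod_{i,j}(w_j-z_i)$. Put $d_{ji}=1/(w_j-z_i)$ and
$\sigma_j=\sum_id_{ji}$. As operators,
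\begin{align*}
 \Pi\,\pa_{w_j}\Pi^{-1}=\pa_{w_j}-\sigma_j,\qquad
 \Pi\,\pa_{z_i}\Pi^{-1}=\pa_{z_i}+\sum_kd_{ki}.
\end{align*}
Insert these into the equation \eqref{e:kon} for the variable $w_j$. The terms
of order zero inside the parentheses add up to
\begin{align*}
 \Bigl(\sigma_j^2+\sum_id_{ji}^2\Bigr)+\sum_{k\ne j}\sum_id_{ji}d_{ki}
 -\Bigl(\sigma_j^2+\sum_k\sum_id_{ji}d_{ki}\Bigr)=0.
\end{align*}
What remains is
\begin{align*}
 (h^2\pa_{w_j}^2-w_j)U=h^2\Bigl(\sum_i\frac{\pa_{w_j}+\pa_{z_i}}{w_j-z_i}
 -\sum_{k\ne j}\frac{\pa_{w_j}-\pa_{w_k}}{w_j-w_k}\Bigr)U.
\end{align*}
Multiplying by $\kappa_j/h$, summing over $j$ and using \eqref{e:res}, we get
\begin{align*}
 \frac1h\sum_j\kappa_j(h^2\pa_{w_j}^2-w_j)U=h\sum_i(\pa_{w_i}+\pa_{z_i})U.
\end{align*}
By \eqref{e:vw}, a common translation of all $w_i$ and $z_i$ leaves $v$
unchanged. So the right-hand side is $h\sum_i\pa_{z_i}U$ in the variables
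$(\rho,z)$. Together with \eqref{e:sep}, this proves \eqref{e:pde}.
\end{proof}

The last lemma concerns a single pair of Airy functions. For scalar $s$ and
$z$, set
\begin{align*}
 g(h,s,z)=a(z)b(z+hs),\qquad g_k=[h^k]g,\qquad
 \gamma(s)=\frac{e^{-s^2/2}}{\sqrt{2\pi}}.
\end{align*}
By \eqref{e:wkb}, $g_k$ is $e^{-ms}$ times a polynomial in $s$ and $1/m$. In
particular, it extends to $z\in\Omega$.

\begin{lem}\label{l:one}
For all $k\ge0$ and $s>0$, we have
$\I[g_k]=[h^k]\,e^{h^2/96-hs/4}\,\gamma(s)$.
\end{lem}

\begin{proof}
We have $\pa_s^2g=(z+hs)g$, and $(h\pa_z-2\pa_s)g=1$ at $s=0$. With $g_{-1}=0$,
it follows that for $z>1$,
\begin{align}\label{e:rec}
 (\pa_s^2-z)g_k=sg_{k-1},\qquad
 (\pa_zg_{k-1}-2\pa_sg_k)\big|_{s=0+}=\delta_{k0}.
\end{align}
By induction on $k$, these equations have only one solution with each $g_k$
bounded as $s\to\infty$. Consider the classical heat kernel for a linear
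potential, normalized as
\begin{align*}
 \phi(h,t,s)=\frac1{2\sqrt{2\pi t}}
 \exp\Bigl(-\frac{s^2}{2t}-\frac{hst}4+\frac{h^2t^3}{96}\Bigr).
\end{align*}
Direct differentiation gives
\begin{align*}
 2\pa_t\phi=(\pa_s^2-hs)\phi,\qquad
 (h\pa_z-2\pa_s)(e^{-zt/2}\phi)=\frac{2s}t\,e^{-zt/2}\phi.
\end{align*}
Moreover, $(2s/t)\phi(0,t,s)\,dt$ is the law of the Brownian hitting time of
$s$, which tends to the Dirac mass at $0$ as $s\downarrow0$. Hence the
functions $\int_0^\infty e^{-zt/2}[h^k]\phi\,dt$, which are bounded in $s$,
solve \eqref{e:rec}, and so they equal $g_k$. In other words,
\begin{align*}
 g_k=P_k(s,-2\pa_z)\frac{e^{-ms}}{2m},\qquad
 P_k(s,t):=[h^k]\,e^{-hst/4+h^2t^3/96}.
\end{align*}
By \eqref{e:parts} and the substitution $z=m^2$,
\begin{align*}
 \I[g_k]=\frac{P_k(s,1)}{2\pi\ii}\int_{1+\ii\R}e^{m^2/2-ms}\,dm
 =P_k(s,1)\gamma(s),
\end{align*}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
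Let $F_k=X^k/(2^kk!)$. By Lemma~\ref{l:sol} and Lemma~\ref{l:coord}\,(2) with
$f=\Psi$,
\begin{align}\label{e:key}
 \int_{\R_+^n}|\rho|^j\Delta(z)^2u_{F_k}(\rho,z)\,d\rho
 =\int_{\R_+^n}|s|^j\,[h^k]\Psi(h,z+hs,z)\,ds
\end{align}
for $z\in D$ and $j,k\ge0$. In the variables $(s,z)$, the definition of $\Psi$
reads
\begin{align*}
 \Psi(h,z+hs,z)
 =\Delta(\pa_{s_1},h\pa_{z_1}-\pa_{s_1},\dots,\pa_{s_n},h\pa_{z_n}-\pa_{s_n})
 \prod_ig(h,s_i,z_i).
\end{align*}
Thus both integrands in \eqref{e:key} belong to $\calE$, and \eqref{e:key}
extends to $z\in\Omega^n$ by analytic continuation.

We apply $\I$ to each Taylor coefficient. By \eqref{e:parts} and
Lemma~\ref{l:one}, we have, as formal power series in $h$,
\begin{align*}
 \I[\Psi(h,z+hs,z)]
 &=\Delta\bigl(\pa_{s_1},-\tfrac h2-\pa_{s_1},\dots,
 \pa_{s_n},-\tfrac h2-\pa_{s_n}\bigr)
 \prod_ie^{h^2/96-hs_i/4}\gamma(s_i)\\
 &=e^{nh^2/96-h|s|/4}\,
 \Delta\bigl(\pa_{s_1}-\tfrac h4,-\pa_{s_1}-\tfrac h4,\dots\bigr)
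 \prod_i\gamma(s_i).
\end{align*}
All $2n$ arguments of the last Vandermonde determinant are shifted by the same
amount $-h/4$, so the shift has no effect. Therefore
\begin{align*}
 \I[\Psi(h,z+hs,z)]=e^{nh^2/96-h|s|/4}\,\Theta(s),
\end{align*}
where
\begin{align*}
 \Theta(s):=\Delta(\pa_{s_1},-\pa_{s_1},\dots,\pa_{s_n},-\pa_{s_n})
 \prod_i\gamma(s_i)
\end{align*}
does not depend on $h$.

Since $l_0=2|\rho|$ under $\Q_\rho$, we have $J_{l_0^jF}=(2|\rho|)^jJ_F$.
Hence \eqref{e:key}, Fubini's theorem and \eqref{e:transfer} give the identity
of formal power series
\begin{align}\label{e:mom}
 \ex^+\bigl[l_0^j\,e^{hX/2}\bigr]
 =e^{nh^2/96}\,c_+\int_{\R_+^n}(2|s|)^je^{-h|s|/4}\,\Theta(s)\,ds,\qquad j\ge0.
\end{align}
By linearity, we may insert the series $e^{hl_0/8}$ on the left and
$e^{h|s|/4}$ on the right. With $W:=X+l_0/4$, this yields
\begin{align*}
 \ex^+\bigl[l_0^j\,e^{hW/2}\bigr]
 =e^{nh^2/96}\,c_+\int_{\R_+^n}(2|s|)^j\,\Theta(s)\,ds
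 =e^{nh^2/96}\,\ex^+\bigl[l_0^j\bigr],
\end{align*}
where the last equality is the constant term of \eqref{e:mom}. If $G$ is
centered Gaussian with variance $n/12$, then $\ex[e^{hG/2}]=e^{nh^2/96}$. We
have thus shown that
\begin{align}\label{e:joint}
 \ex^+\bigl[l_0^j\,W^k\bigr]=\ex^+\bigl[l_0^j\bigr]\,\ex\bigl[G^k\bigr]
 \qquad\text{for all }j,k\ge0.
\end{align}
As $\Theta$ has Gaussian decay, these formulas show that both $l_0$ and $|W|$
have finite exponential moments. The joint law of $(l_0,W)$ is then determined
by its moments, and (2) follows.

For (1), let $F=W^k-\ex[G^k]$. By \eqref{e:joint} and \eqref{e:transfer},
$\int|\rho|^jJ_F\,d\rho=0$ for every $j$. Lemma~\ref{l:corner} gives
$\ex^-[F]=c_-\pa_*J_F=0$. So under $\pr^-$ as well, $W$ has the moments, and
hence the law, of $G$. Finally, $\ex^-[l_0]=c_-\pa_*(2|\rho|J_1)=0$, because
$J_1$ vanishes on the boundary of $\R_+^n$. Thus $W=X$ almost surely under
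$\pr^-$.
\end{proof}

\begin{rem}
(1) The constant term of \eqref{e:mom} also identifies the law of $l_0$ under
$\pr^+$: it is the image of $c_+\Theta(s)\,ds$ under $s\mapsto2|s|$. For $n=1$
we have $c_+\Theta(s)=se^{-s^2/2}$, the familiar Rayleigh density.

(2) The factor $e^{h^2/96-hs/4}$ in Lemma~\ref{l:one} is the Laplace transform,
at $h/2$, of the signed area of a Brownian bridge of duration $1$ from $0$ to
$s$. The variance $n/12$ is the sum of the variances of $n$ such areas.
\end{rem}

Two simpler solutions of \eqref{e:pde} allow us to compare the terms of $X$
with each other.

\begin{prop}\label{p:same}
For every positive integer $n$, the random variables $A$ and $S$ have the same
law under $\pr^-$.
\end{prop}

\begin{proof}
Let $\nu=hb'/b$, so that $h\nu'(y)=y-\nu(y)^2$. The function
$\exp(\sum_i\rho_i\nu(z_i))$ is admissible by \eqref{e:wkb}, and it solves
\eqref{e:pde} with $(p,q)=(-1,0)$. The Taylor coefficients of $\nu(z_i)$ in $h$
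are Laurent polynomials in $m_i$. Lemmas~\ref{l:fk} and \ref{l:transfer}
therefore give
\begin{align}\label{e:area}
 \frac{\ex^-[(-A)^k]}{2^kk!}
 =c_-\I\Bigl[\Delta(z)^2\,[h^k]\prod_i\nu(z_i)\Bigr].
\end{align}

Next, $\prod_jb(w_j)/b(z_j)$ with $w=w(h\rho,z)$ is admissible, and by
\eqref{e:sep} it solves \eqref{e:pde} with $(p,q)=(0,1)$. Its $k$th Taylor
coefficient is thus $u_F$ with $F=(-S)^k/(2^kk!)$. Apply
Lemma~\ref{l:coord}\,(2) to $f=\Delta(z)\Delta(w)\prod_jb(w_j)/b(z_j)$,
continue analytically as before, and apply $\I$. We obtain
$\int|\rho|^jJ_F\,d\rho=\int|s|^j\tilde J\,ds$ for all $j\ge0$, where
\begin{align*}
 \tilde J(s)=\I\Bigl[[h^k]\Bigl\{\Delta(z)\Delta(z+hs)
 \prod_i\Bigl(\frac{b(z_i+hs_i)}{b(z_i)}-1\Bigr)\Bigr\}\Bigr].
\end{align*}
Here we have subtracted $1$ from each ratio. This is allowed by \eqref{e:kill},
since every term so added is a polynomial in some $z_i$. The integrand belongs
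to $\calE$, the function $\tilde J$ vanishes on the boundary of $\R_+^n$, and
$c_-\pa_*\tilde J$ is the right-hand side of \eqref{e:area}.
Lemma~\ref{l:corner}, applied to $J_F-\tilde J$, now shows that
$\ex^-[S^k]=\ex^-[A^k]$ for all $k$.

Under $\pr^-$, the vector $r_t/\sqrt{t(1-t)}$ has density proportional to
$\Delta(x_1^2,\dots,x_n^2)^2\prod_jx_j^2e^{-x_j^2/2}$ on
$\{0<x_1<\dots<x_n\}$; see \cite{kt,tw}. By Jensen's inequality,
$\ex^-[e^A]\le\int_0^1\ex^-[e^{|r_t|}]\,dt<\infty$. So the law of $A$ is
determined by its moments, which completes the proof.
\end{proof}

\begin{rem}
Under $\pr^-$, Proposition~\ref{p:same} gives
$\operatorname{Var}(A-X)=\operatorname{Var}(A)$. Together with
Theorem~\ref{t:main}, this implies that for every $n$,
\begin{align*}
 \operatorname{Cov}(A,X)=-\operatorname{Cov}(S,X)=\frac n{24}.
\end{align*}
\end{rem}

\end{document}
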